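# Interpolation thresholds of adversarially-trained linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits a model to worst-case perturbations of its inputs. In overparametrized linear regression, Ribeiro, Zachariah, Bach and Schön proved that it returns the minimum-norm interpolator exactly when the perturbation radius is at most a threshold. We show that this threshold is the first of a sequence, along which individual samples leave and re-enter the set of exactly fitted points. We prove three results. (A) For every radius, design and attack norm, a nonzero solution is a minimum-norm interpolator of corrected outputs, and a sample-wise version of the threshold formula identifies the fitted points. (B) With $n$ samples, a fixed design and Gaussian noise in the outputs only, the expected number of thresholds is $O(n^2\rho)$ up to logarithms, where $\rho$ is one plus the signal-to-noise ratio. This holds for every norm and any number of features, and the power of $\rho$ is optimal. (C) Without noise, the largest number of thresholds of $\ell_2$-adversarial training is $3^n$ up to a polynomial factor, and one path can fit each of the $2^n$ subsets of the data.

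## 1 Introduction

Linear regression is a setting in which the effect of adversarial training can be worked out exactly. Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, let $y\in\mathbb R^n$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Adversarial training with radius $\delta>0$ minimizes

$$
R^{\rm adv}(\beta;\delta)=\frac1n\sum_{i=1}^n\max_{\|\Delta x_i\|\le\delta}|y_i-(x_i+\Delta x_i)^\top\beta|^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_*\big)^2. \tag{1}
$$

The second equality is [1, Proposition 1]. The main theorem of Ribeiro et al. [1] states that, for $X$ of full row rank, the minimum-norm interpolator minimizes (1) if and only if

$$
\delta\le\bar\delta=(n\|\hat\alpha\|_\infty)^{-1}. \tag{2}
$$

Here $\hat\alpha$ solves the dual of the interpolation problem. If there are several dual solutions, one takes a solution of least $\ell_\infty$-norm [2].

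The theorem decides whether *all* samples are fitted exactly. However, every term of (1) has a kink at zero residual, so some samples can remain fitted when $\delta>\bar\delta$. We determine which ones, and how often the answer changes. Our contributions are:

A. We extend (2) to *every radius and every individual sample*, with no rank assumption (Section 4).

B. We prove that *noise in the outputs alone makes the expected number of thresholds polynomial*, for every attack norm. A lower bound for $\ell_\infty$-attacks matches the dependence on the noise level up to logarithms (Section 5).

C. We show that $\ell_2$-adversarial training has *$3^n$ thresholds in the worst case*, up to a polynomial factor (Section 6).

Contribution A follows from convex duality. Most of the work is in B.

## 2 Related work

**Adversarial training and minimum-norm interpolation.** The abrupt transition into interpolation was found in [3] and located exactly in [1]. Stefansson, Vävinggren and Ribeiro [2, Theorem 5] allow non-unique dual solutions and extend the threshold to Wasserstein balls of order at least two. Perturbations in the feature space of a kernel are studied in [4]. The thresholds in [1, 2] describe the two ends of the path, where the solution interpolates or vanishes. *We describe and count the interpolation thresholds between these ends.*

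**Complexity of regularization paths.** Paths can be exponentially long for support vector machines [5]. Mairal and Yu [6] showed that the Lasso path has $(3^p+1)/2$ segments in the worst case. Our construction in Section 6 adapts their idea of tripling the path with each new variable. It is written with an iterated folding map, as in depth lower bounds for neural networks [7].

In the framework of smoothed analysis [8], Li and Singer [9] bounded the length of the Lasso path by a polynomial when the *design* is randomly perturbed. These works concern piecewise linear paths of quadratic programs. The path of (1) need not be piecewise linear, and the norm need not be polyhedral. *Our smoothed bound leaves the design unperturbed and allows any norm.*

**Dual formulations.** Conjugates of the adversarial loss and soft-thresholding appear in the asymptotic analysis of [10], and a saddle-point form appears in [2]. Lemma 1 below is an optimality condition of the same kind. We also use two classical tools: Minty's parametrization of a monotone graph [11], and the counting of solutions by the area formula [12], as in the Kac–Rice method.

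## 3 Background

**Notation.** We write $\mathbf 1_i$ and $\mathbf 1_G$ for the indicator vectors of an index and of a set. The map $\operatorname{soft}(t,w)=\operatorname{sign}(t)(|t|-w)_+$ acts coordinatewise on vectors. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. To a parameter $\beta$ we attach

$$
r=y-X\beta,\qquad w=\delta\|\beta\|_*,\qquad e_j=|r_j|+w,\qquad S=\sum_je_j,
$$

so that $nR^{\rm adv}=\|e\|_2^2$. Minimizers exist by coercivity. Comparison with $\beta=0$ shows that they satisfy $\|e\|_2\le\|y\|_2$.

**Minimum-norm interpolator.** For outputs $v\in\mathbb R^n$, convex duality gives

$$
\min_{X\beta=v}\|\beta\|_*=\max_{\|X^\top\alpha\|\le1}\alpha^\top v,
$$

with both sides infinite if $v$ is outside the range of $X$. We call the right side the *dual problem for $v$*.

**Conditioning.** Put $L=\max_i\|x_i\|$. If $X$ has full row rank, let $d$ be the least distance, in $\|\cdot\|$, from a row to the span of the other rows, and put $\kappa=L/d$. Then $d\|\alpha\|_\infty\le\|X^\top\alpha\|\le L\|\alpha\|_1$.

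**Optimality conditions.** We use them in the following form.

**Lemma 1.** *A parameter $\beta$ minimizes (1) if and only if there is $z\in\mathbb R^n$, called a certificate, with*

$$
r=\operatorname{soft}(z,w),\qquad X^\top z\in\delta S\,\partial\|\beta\|_*. \tag{3}
$$

*In that case $e_j=\max(|z_j|,w)$ and $z^\top y=\|e\|_2^2$. All minimizers have the same vector $e$ and the same certificates.*

*Proof.* The subdifferential of $\frac12\|e\|_2^2$ is $-\sum_je_jx_j\,\partial|r_j|+\delta S\,\partial\|\beta\|_*$. The condition $z_j\in e_j\partial|r_j|$ is equivalent to $r_j=\operatorname{soft}(z_j,w)$. This gives (3) and the formula for $e_j$. It also gives $z^\top y=\sum_je_j|r_j|+wS=\|e\|_2^2$.

For any other parameter $\beta'$, it follows that

$$
\tfrac12\|e'\|_2^2-\tfrac12\|e\|_2^2=\tfrac12\|e'-e\|_2^2+\sum_j\big(e_j|r_j'|-z_jr_j'\big)+\big(\delta S\|\beta'\|_*-z^\top X\beta'\big).
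$$

Every term on the right is nonnegative. If $\beta'$ is a minimizer, they all vanish. Hence $e'=e$ and $z$ certifies $\beta'$. ∎

## 4 Adversarial training beyond the interpolation regime

Let $I(\delta)$ be the set of samples fitted exactly by at least one minimizer of (1). A minimizer that fits some sample has $w=\min_je_j$. By Lemma 1, it then fits precisely the samples in $I(\delta)$.

For $\alpha\ne0$, define the sample-wise radius

$$
\bar\delta_i(\alpha)=\Big(\sum_{j=1}^n\max(|\alpha_i|,|\alpha_j|)\Big)^{-1}.
$$

Its minimum over $i$ is $(n\|\alpha\|_\infty)^{-1}$, the expression in (2).

**Theorem 1.** *Let $X$, $y$, the norm and $\delta>0$ be arbitrary. For $\alpha\in\mathbb R^n$ and $\theta>0$, put $u_j=\max(|\alpha_j|,\theta)$ and*

$$
r(\alpha,\theta)=\frac{\alpha^\top y}{\|u\|_2^2}\operatorname{soft}(\alpha,\theta).
$$

*Call $(\alpha,\theta)$ admissible if $\alpha^\top y>0$, $\delta\sum_ju_j=1$, and $\alpha$ solves the dual problem for $y-r(\alpha,\theta)$.*

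*(a) The nonzero minimizers of (1) are exactly the minimum-norm interpolators of $y-r(\alpha,\theta)$, as $(\alpha,\theta)$ ranges over the admissible pairs.*

*(b) For every admissible pair,*

$$
I(\delta)=\{i:\ \delta\le\bar\delta_i(\alpha)\},
$$

*unless $I(\delta)$ is empty, in which case $\delta\|\alpha\|_1=1$.*

**Remark 1** (The first threshold). The correction $r(\alpha,\theta)$ vanishes exactly when $\theta\ge\|\alpha\|_\infty$, and then $\theta=1/(n\delta)$. So for nonzero $y$ in the range of $X$, the minimum-norm interpolators minimize (1) if and only if some dual solution for $y$ has $n\delta\|\alpha\|_\infty\le1$. This is [1, Theorem 1], in the form given in [2].

*Proof of Theorem 1.* Let $\beta\ne0$ be a minimizer with certificate $z$. Put $\mu=\delta S$, $\alpha=z/\mu$ and $\theta=w/\mu$. By (3), $\|X^\top\alpha\|=1$ and $\alpha^\top X\beta=\|\beta\|_*$. Thus $\beta$ and $\alpha$ solve the interpolation problem and its dual for $y-r$. Lemma 1 gives $e=\mu u$, so $\delta\sum_ju_j=1$ and $\alpha^\top y=\mu\|u\|_2^2$. Hence $r=r(\alpha,\theta)$ and the pair is admissible.

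Conversely, take an admissible pair, put $\mu=\alpha^\top y/\|u\|_2^2$, and let $\beta$ be a minimum-norm interpolator of $y-r(\alpha,\theta)$. By duality,

$$
\|\beta\|_*=\mu\sum_ju_j^2-\mu\sum_ju_j(u_j-\theta)=\mu\theta/\delta>0 .
$$

Therefore $w=\mu\theta$, $e=\mu u$ and $\delta S=\mu$, so $z=\mu\alpha$ satisfies (3). This proves (a).

If $I(\delta)$ is empty, then $|\alpha_j|>\theta$ for all $j$, and $\delta\|\alpha\|_1=1$. Otherwise, take a minimizer that fits $I(\delta)$, and write its value of $w$ as $\mu\theta'$. It has the same $e$ and the certificate $\mu\alpha$. So $I(\delta)=\{i:|\alpha_i|\le\theta'\}$, and the function $t\mapsto\sum_j\max(|\alpha_j|,t)$ equals $1/\delta$ at $\theta'$. This function is strictly increasing for $t\ge\min_j|\alpha_j|$, which proves (b). ∎

The vector $\alpha$ moves with $\delta$, so a sample can satisfy the criterion in (b) on many separate intervals. We call $\delta>0$ a **threshold of sample $i$** if it is a boundary point of $\{\delta':i\in I(\delta')\}$.

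Suppose that $X$ has full row rank. By Remark 1, all samples are fitted for $\delta\le d/n$. A nonzero minimizer requires $\delta S=\|X^\top z\|\le LS$, so zero is the only minimizer for $\delta>L$. All thresholds therefore lie in $[d/n,L]$, and every sample with $y_i\neq0$ has at least one.

**Lemma 2.** *At a threshold of sample $i$, some minimizer and certificate satisfy $r_i=0$ and $|z_i|=w$.*

*Proof.* Since $\|e\|_2\le\|y\|_2$, minimizers and certificates stay bounded near any positive radius. Conditions (3) pass to limits. Approaching the threshold through radii at which $i$ is fitted gives a minimizer with $r_i=0$, so $e_i=w$. Approaching it through radii at which $i$ is not fitted gives a certificate with $|z_i|=e_i$. Lemma 1 lets us pair the two. ∎

## 5 Number of thresholds for noisy outputs

We now fix the design and let $y\sim\mathcal N(y^*,\sigma^2I_n)$. The mean $y^*$ is arbitrary, and the linear model is the case $y^*=X\beta^*$. Put

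$$
\rho=1+\frac{\|y^*\|_2}{\sigma\sqrt n}.
$$

**Theorem 2.** *For every norm, every nonzero $X$ and every $K\ge2$, each sample has in expectation at most $Cn\rho\log^2(\rho K)$ thresholds in $[L/K,\infty)$. In particular, if $X$ has full row rank and $T_i$ is the number of thresholds of sample $i$, then*

$$
\mathbb E\sum_{i=1}^nT_i\le Cn^2\rho\,\log^2(2n\rho\kappa).
$$

The design, the number of features and the norm enter only through $\log\kappa$. No smoothness, uniqueness or general position is assumed. The next result shows that the linear dependence on $\rho$ cannot be reduced.

**Proposition 1.** *Consider $\ell_\infty$-attacks. For all $n\ge3$ and $\rho\ge2$, there are a design of full row rank with $\kappa\le Cn$, and $y^*,\sigma$ with this value of $\rho$, such that*

$$
\mathbb E\sum_{i=1}^nT_i\ge c\,n^{3/2}\rho .
$$

Both results are proved in Appendix A. The number of features in Proposition 1 depends on $n$ and $\rho$.

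**Idea of the proof.** At a threshold of sample $i$, Lemma 2 gives $w=|z_i|$. The certificate then determines $S$ and $\delta$, and (3) becomes a square system $y=F(\xi)$ in which the radius no longer appears. We must count its solutions.

The map $F$ can fold many times. We cut its domain into cells and compare $F$ on each cell with a monotone map. This map is close to $F$, controls the Jacobian of $F$, and takes almost every value at most once. A further monotonicity argument limits the overlap between the images of different cells.

## 6 Number of thresholds in the worst case

For $X$ of full row rank and $y\neq0$, the residuals of ridge regression are rational functions of degree at most $n$ in the penalty. They have $O(n^2)$ isolated zeros in total. The behavior of $\ell_2$-adversarial training can be very different.

**Theorem 3.** *Consider $\ell_2$-attacks with $n\ge2$.*

*(a) If $X$ has full row rank, there are at most $Cn^43^n$ distinct thresholds.*

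*(b) There are $y$ and an invertible $X\in\mathbb R^{n\times n}$, with $\log\kappa\le Cn^2$, that have at least $(3^n-1)/2$ distinct thresholds. Moreover, every subset of the samples equals $I(\delta)$ for some $\delta$.*

The proof is in Appendix B. Appending zero columns gives the same example for any $p>n$.

**Remark 2** (Effect of noise). The design in (b) has $\log\kappa$ polynomial in $n$. By Theorem 2, output noise of size $\|y\|_2/\mathrm{poly}(n)$ reduces its expected number of thresholds to a polynomial, with $X$ unchanged.

## 7 Conclusion

The link between adversarial training and minimum-norm interpolation holds along the whole path, one sample at a time. The resulting thresholds can be exponentially many, but output noise leaves only polynomially many in expectation.

A factor $\sqrt n$, apart from logarithms, separates Theorem 2 from Proposition 1, and we have not closed this gap. We also do not know whether the dependence on $\log\kappa$ can be removed. Our counts concern the fitted samples. Counting changes in the support of $\beta$ under $\ell_\infty$-attacks is a separate question.

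# Appendix

## A Number of thresholds for noisy outputs

### A.1 Proof of Theorem 2

We use the area formula [12, Section 3.3]. If $F$ is a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, $A$ is a measurable subset of its domain and $\varphi\ge0$ is Borel, then

$$
\int_A\varphi(F(\xi))\,|\det DF(\xi)|\,d\xi=\int\varphi(y)\,\#\{\xi\in A:F(\xi)=y\}\,dy .
$$

The counting function on the right is measurable, and we bound the number of thresholds pointwise by such functions. By rescaling, assume $\sigma=1$ and $L=1$. Fix a sample $i$.

**Step 1: thresholds as preimages.** Let $m(z)=\|X^\top z\|$ and $f=m^2/2$. Every $g\in\partial f(z)$ satisfies $z^\top g=m(z)^2$ and $z'^\top g\le m(z')m(z)$ for all $z'$. So, for $g'\in\partial f(z')$,

$$
(z'-z)^\top(g'-g)\ge\big(m(z')-m(z)\big)^2. \tag{S.1}
$$

For $\xi\in\mathbb R^n$, let $z=\operatorname{prox}_f(\xi)$ and $g=\xi-z$. This parametrizes the graph of $\partial f$ bijectively. The map $\xi\mapsto z$ is positively homogeneous, $1$-Lipschitz, and the gradient of a convex function. Its derivative $\Pi$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq\Pi\preceq I$.

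Where $z_i>0$ and $m=m(z)>0$, define the following functions of $\xi$:

$$
w=z_i,\qquad e_j=\max(|z_j|,w),\qquad S=\sum_je_j,\qquad\lambda=\frac{m^2}{wS},
$$

$$
\hat y=g/\lambda,\qquad F(\xi)=\hat y+\operatorname{soft}(z,w).
$$

The map $F$ is locally Lipschitz. Let $W=\{\xi:z_i>0,\ m\ge S/K\}$, and let $M(y)$ be the number of solutions of $F(\xi)=y$ in $W$.

Suppose that $y_i\ne0$ and that $\delta\ge1/K$ is a threshold of sample $i$. Take $\beta$ and $z$ from Lemma 2. Then $\beta\neq0$, so (3) gives $m=\delta S$ and $X\beta/\|\beta\|_*\in\partial m(z)$. If $z_i>0$, then $\lambda=m/\|\beta\|_*$ and $g=\lambda X\beta\in\partial f(z)$. Thus $\xi=z+g$ lies in $W$ and $F(\xi)=y$.

Different thresholds give different $\xi$, because $\delta=m/S$. The case $z_i<0$ is the same with $-y$. There are therefore at most $M(y)+M(-y)$ thresholds. Since $-y$ has the same $\rho$, it suffices to bound $\mathbb EM(y)$.

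**Step 2: localization.** By homogeneity, $M(y)$ depends only on the direction $v$ of $y$. Given $v$, the length $t=\|y\|_2$ has density proportional to $t^{n-1}\exp(-(t-v^\top y^*)^2/2)$. Integration by parts gives $\mathbb E[t(t-v^\top y^*)\mid v]=n$, so $\mathbb E[t\mid v]\le\rho\sqrt n$.

Put $R=2\rho\sqrt n$ and $W_R=\{\xi\in W:\|F(\xi)\|_2\le R\}$. Let $\varphi$ be the density of $y$. Markov's inequality and the area formula give

$$
\mathbb EM(y)\le2\,\mathbb E\big[M(y)\,1\{\|y\|_2\le R\}\big]=2\int_{W_R}\varphi(F)\,|\det DF|. \tag{S.2}
$$

We have $z^\top F=wS+\sum_je_j(e_j-w)=\|e\|_2^2$ and $\|z\|_2\le\|e\|_2$. So $\|e\|_2\le R$ on $W_R$, and there

$$
\|\hat y\|_2\le2R,\qquad nw\le S\le\sqrt nR,\qquad|g_i|\le m\le S,\qquad\lambda=\Big(\frac mS\Big)^2\frac Sw\ge\frac n{K^2}. \tag{S.3}
$$

**Step 3: cells and comparison maps.** Let $\varepsilon=1/(400n\rho)$. Partition $W_R$ into the cells

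$$
\lambda_0\le\lambda<(1+\varepsilon)\lambda_0,\qquad w_0\le w<(1+\varepsilon)w_0,\qquad S_0/2<S\le S_0 .
$$

Here $\lambda_0$ and $w_0$ are integer powers of $1+\varepsilon$, and $S_0=2^{-l}/\varepsilon$ for an integer $l\ge0$. For each cell put $\chi=\min\{1,1/(\varepsilon\lambda_0)\}$, and define on all of $\mathbb R^n$

$$
G(\xi)=\frac g{\lambda_0}+h(z),\qquad h_j(z)=\operatorname{soft}(z_j,w_0)\ \ (j\ne i),\qquad h_i(z)=\chi\frac{S_0}{w_0}(z_i-w_0).
$$

Almost every $y'$ has at most one preimage under $G$. Indeed, $h$ is the gradient of a convex function, so $G(\xi)=y'$ implies $y'\in\partial\Phi(z)$ for a fixed finite convex function $\Phi$. Then $z\in\partial\Phi^*(y')$, which has at most one element for almost every $y'$. Finally, $z$ and $y'$ determine $g$.

On the cell, $0\le h_i\le\chi\varepsilon S_0\le\min(1,S_0/\lambda_0)$. With (S.3), this gives

$$
|G_i|\le2S_0/\lambda_0,\qquad\|G-F-h_i\mathbf 1_i\|_2\le\varepsilon\|\hat y\|_2+\varepsilon w_0\sqrt n\le3\varepsilon R\le n^{-1/2}. \tag{S.4}
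$$

Let $\tilde\varphi$ be the Gaussian density with mean $y^*$ and independent coordinates, with variance $2$ in coordinate $i$ and $1+1/n$ in the others. Apply $(a+b)^2/(1+t)\le a^2+b^2/t$ with $t=1$ in coordinate $i$ and $t=1/n$ elsewhere. The normalizing constants of $\varphi$ and $\tilde\varphi$ have bounded ratio, so (S.4) yields

$$
\varphi(F)\le C\tilde\varphi(G)\quad\text{on the cell.} \tag{S.5}
$$

**Step 4: comparison of Jacobians.** We claim that

$$
|\det DF|\le15\chi^{-1/2}\det DG\quad\text{almost everywhere on the cell.} \tag{S.6}
$$

Let $s=\operatorname{sign}(\operatorname{soft}(z,w))$ and $J=\operatorname{diag}(|s_j|)$. Let $k$ be the number of zero entries of $s$. On each set where $s$ is constant,

$$
S=s^\top z+kz_i,\qquad\operatorname{soft}(z,w)=Jz-z_is .
$$

Lipschitz maps that agree on a set have equal derivatives almost everywhere on it, so we may differentiate these formulas.

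The function $f(z)=z^\top g/2$ is differentiable in $\xi$ wherever $z$ is. Since $\xi'\mapsto f(z(\xi'))-g(\xi)^\top z(\xi')$ is minimal at $\xi$, we have $d(m^2)=2g^\top dz$. Using $g/m^2=\hat y/(wS)$, we obtain

$$
DF=\frac{I-\Pi}\lambda+\big(J+a\mathbf 1_i^\top+\hat y\,b^\top\big)\Pi,\qquad a=\Big(\frac1w+\frac kS\Big)\hat y-s,\qquad b=\frac sS-\frac{2\hat y}{wS}.
$$

Similarly, $DG=(I-\Pi)/\lambda_0+J_0\Pi$ with $J_0$ diagonal. Because $w_0\le w$ and $S_0\ge S$, we have $J_0\succeq J+\chi(S/w)\mathbf 1_i\mathbf 1_i^\top$.

Let $V$ be the range of $\Pi$, and put $H=(\Pi|_V)^{-1}-I$ on $V$. For any matrix $N$ with compression $N_V$ to $V$, block triangularity gives

$$
\det\Big(\frac{I-\Pi}\lambda+N\Pi\Big)=\lambda^{\dim V-n}\det(\Pi|_V)\det\Big(\frac H\lambda+N_V\Big).
$$

In the rest of this step, all vectors are projected to $V$ and all matrices are compressed to $V$. Put $B=H/\lambda+J$. Since $\lambda_0\le\lambda$, the claim follows from

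$$
|\det(B+a\mathbf 1_i^\top+\hat y\,b^\top)|\le15\chi^{-1/2}\det\big(B+\chi(S/w)\mathbf 1_i\mathbf 1_i^\top\big). \tag{S.7}
$$

Differentiating (S.1) gives $H\succeq gg^\top/m^2$. Hence $B\succeq\hat y\hat y^\top/(wS)$. Also $B\succeq J\succeq ss^\top/n$. We use only these two properties of $B$, so by continuity we may assume that $B$ is invertible. Writing $|x|_B^2=x^\top B^{-1}x$, we get

$$
|\hat y|_B^2\le wS,\qquad|s|_B^2\le n\le S/w .
$$

As $k/S\le1/w$, it follows that $|a|_B\le3\sqrt{S/w}$ and $|\hat y|_B|b|_B\le3$.

Put $q=\sqrt{S/w}\,|\mathbf 1_i|_B$. The determinant formula for a rank-two update and the Cauchy–Schwarz inequality give

$$
\frac{|\det(B+a\mathbf 1_i^\top+\hat y\,b^\top)|}{\det B}\le4(1+3q)+9q\le15\chi^{-1/2}(1+\chi q^2).
$$

The determinant on the right of (S.7) equals $(1+\chi q^2)\det B$. This proves (S.6).

**Step 5: bounded overlap.** Fix $\lambda_0$ and $S_0$, and take two cells whose values of $w_0$ are $v<v'$. Suppose that their comparison maps take the same value at points $\xi$ and $\xi'$ of the respective cells. We claim that

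$$
(v'-v)/v'\le86\varepsilon. \tag{S.8}
$$

At $\xi$, define $u_i=v$ and $u_j=\max(|z_j|,v)$ for $j\ne i$. Put $t=\frac1n\sum_ju_j$ and $\nu=m/\sqrt{n\lambda_0}$. Define primed quantities at $\xi'$ in the same way, and let $\Delta$ denote primed minus unprimed. We have $t\ge v$, $nt\le S\le(1+\varepsilon)nt$ and

$$
\sqrt{vt}\le\nu\le(1+2\varepsilon)\sqrt{vt},
$$

and likewise at $\xi'$. Moreover, $nt\le S_0\le3nt'$.

For $j\ne i$ we have $|h_j|=u_j-v$, $z_jh_j=u_j|h_j|$ and $|z_j|\le u_j$. Hence

$$
\Delta z_j\,\Delta h_j\ge\Delta u_j(\Delta u_j-\Delta v).
$$

For $j=i$ the right side is zero, while $|\Delta h_i|\le\varepsilon S_0\le3\varepsilon nt'$ and $|\Delta z_i|\le\Delta v+\varepsilon v'\le3\Delta v$.

The two comparison maps agree, so $\Delta g=-\lambda_0\Delta h$. Inserting this in (S.1), and applying Jensen's inequality to the sum over $j$, gives

$$
(\Delta\nu)^2+(\Delta t)^2-\Delta t\,\Delta v\le9\varepsilon t'\Delta v. \tag{S.9}
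$$

Write $A=\sqrt{v't'}-\sqrt{vt}=A_1+A_2$, where

$$
A_1=\frac{\sqrt{t'}\,\Delta v}{\sqrt v+\sqrt{v'}},\qquad A_2=\frac{\sqrt v\,\Delta t}{\sqrt t+\sqrt{t'}}.
$$

Put $Q=A^2+(\Delta t)^2-\Delta t\,\Delta v$ and $\omega=\sqrt{v'}/(\sqrt v+\sqrt{v'})\ge1/2$. Since $t'\ge v'$, we have $A_1\ge\omega\Delta v$. There are two cases.

- If $\Delta t\ge0$, then $2A_1A_2\ge(1-\omega)\Delta t\,\Delta v$. So $Q\ge A_1^2+(\Delta t)^2-\omega\Delta t\,\Delta v\ge\frac34A_1^2$.
- If $\Delta t<0$, then $|A_2|\le|\Delta t|/2$. So $A_1^2\le(|A|+|\Delta t|/2)^2\le\frac54Q$.

In both cases $A_1^2\le\frac43Q$. Consequently $A^2\le Q+(\Delta v)^2/4\le Q+A_1^2\le4Q$.

Let $P=\sqrt{v't'}$. Then $|\Delta\nu-A|\le4\varepsilon P$ and $t'\Delta v\le2A_1P$. Inequality (S.9) now yields

$$
Q\le8\varepsilon P|A|+18\varepsilon PA_1\le37\varepsilon P\sqrt Q .
$$

Therefore $\Delta v/v'\le2A_1/P\le(4/\sqrt3)\cdot37\varepsilon\le86\varepsilon$, which is (S.8).

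**Step 6: summation.** Fix $\lambda_0$ and $S_0$. By (S.8), a point lies in the images of at most $C$ of the corresponding cells. By Step 3, almost every point has at most one preimage in each. Now use (S.5), (S.6), the area formula for each $G$, and the first bound in (S.4). These cells together contribute to (S.2) at most

$$
C\chi^{-1/2}\int_{|y_i'|\le2S_0/\lambda_0}\tilde\varphi(y')\,dy'\le C\chi^{-1/2}\min(1,S_0/\lambda_0).
$$

Put $\tau=\varepsilon\lambda_0$. It runs over a geometric grid of ratio $1+\varepsilon$, and (S.3) gives $\tau\ge1/(800\rho K^2)$ for nonempty cells. Thus

$$
\mathbb EM(y)\le C\sum_\tau\max(1,\sqrt\tau)\sum_{l\ge0}\min(1,2^{-l}/\tau).
$$

A term with $\tau\ge1$ is at most $2/\sqrt\tau$, and these terms sum to at most $C/\varepsilon$. There are at most $C\varepsilon^{-1}\log(\rho K)$ terms with $\tau<1$, and each is at most $C\log(\rho K)$. Hence $\mathbb EM(y)\le Cn\rho\log^2(\rho K)$.

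If $X$ has full row rank, every threshold is at least $d/n$. Taking $K=2n\kappa$ and summing over $i$ finishes the proof. ∎

### A.2 Proof of Proposition 1

Let $h=\lfloor n/3\rfloor$. Split the samples into groups $G_1,G_2$ of size $h$ and a nonempty remainder $G_0$. Put $a=(n-h)/h\in[2,4]$. Take $y^*=\mathbf 1_{G_2}$ and $\sigma=\sqrt{h/n}/(\rho-1)\le1$, so that $\sigma/\sqrt h\le2/(\sqrt n\rho)$.

**The design.** On the interval $[0.18,0.2]$, define

$$
q(t)=\frac{t(1-t)}{1+at^2},\qquad\psi(t)=\exp\Big(-\int_{0.18}^t\frac{dx}{x-q(x)}\Big),\qquad\alpha(t)=\frac{\psi(t)}h\big(\mathbf 1_{G_1}+t\mathbf 1_{G_2}\big).
$$

On this interval $0<q\le0.16$, $q'\ge c$, $c\le\psi\le1$ and $-C\le\psi'\le-c$. The derivative in $x$ of $\psi(x)(x-q(t))$ is $\psi'(x)(q(x)-q(t))$. Therefore, for all $x,t$ in the interval,

$$
c\le\psi(x)(x-q(t))\le\psi(t)(t-q(t))-c(x-t)^2. \tag{S.10}
$$

Let $M=\max(1,\lfloor c_1\sqrt n\rho\rfloor)$, and take points $t_1,\dots,t_M$ in the interval with spacing at least $0.02/M$. Let $\mathcal P$ be the convex hull of the vectors $\pm\alpha(t_k)$ and $\pm(c_2/n)\mathbf 1_j$, $1\le j\le n$. Here $c_1$ and $c_2$ are small absolute constants.

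The set $\mathcal P$ is a symmetric polytope with nonempty interior. It therefore equals $\{\alpha:\|X^\top\alpha\|_\infty\le1\}$ for some $X$ of full row rank. This design has $L\le n/c_2$ and $d\ge1$, so $\kappa\le Cn$. If $M=1$, the result follows because each sample almost surely has a threshold. Assume $M\ge2$.

**The thresholds.** Let $\bar y_1,\bar y_2$ be the means of $y$ over $G_1,G_2$. With probability at least $1/2$,

$$
|\bar y_1|\le4\sigma/\sqrt h,\qquad|\bar y_2-1|\le4\sigma/\sqrt h,\qquad\|y-y^*\|_2\le2\sqrt n .
$$

Work on this event. Fix $t=t_k$ and put $\theta_k=t\psi(t)/h$. Direct substitution gives

$$
r:=r(\alpha(t),\theta_k)=\frac{(\bar y_1+t\bar y_2)(1-t)}{1+at^2}\,\mathbf 1_{G_1}.
$$

So $x\mapsto\alpha(x)^\top(y-r)$ differs from $\psi(x)(x-q(t))$ by a function whose values and derivative are at most $C\sigma/\sqrt h\le Cc_1/M$ in absolute value.

For $c_1$ small, (S.10) shows that the numbers $\alpha(t_l)^\top(y-r)$ are bounded below by a positive absolute constant, and that the one with $l=k$ is strictly the largest. Also $\alpha(t_k)^\top y>0$. Since $\|y-r\|_\infty\le C\sqrt n$, the vectors $\pm(c_2/n)\mathbf 1_j$ give smaller values when $c_2$ is small.

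Thus $\alpha(t_k)$ is the unique maximizer of $\alpha^\top(y-r)$ over $\mathcal P$. The strict inequalities persist for $\theta$ near $\theta_k$. For such $\theta$, the pair $(\alpha(t_k),\theta)$ is admissible at the radius

$$
\delta(\theta)=\Big(\sum_j\max(|\alpha_j(t_k)|,\theta)\Big)^{-1},
$$

which is continuous and strictly decreasing in $\theta$.

The minimizer given by Theorem 1 fits $G_0$, so it fits precisely $I(\delta(\theta))$. It fits the samples of $G_2$ if and only if $\theta\ge\theta_k$. Hence $\delta(\theta_k)=1/[\psi(t_k)(1+at_k)]$ is a threshold of every sample in $G_2$. These $M$ radii are distinct, because $\psi'/\psi\le-5<-a$. We conclude that $\mathbb E\sum_iT_i\ge hM/2$. ∎

## B Number of thresholds in the worst case

### B.1 Proof of Theorem 3(a)

Fix $s\in\{-1,0,1\}^n$. Let $J=\operatorname{diag}(|s_j|)$, and let $k$ be the number of zeros of $s$. For $\lambda,w>0$, put

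$$
z=(XX^\top/\lambda+J)^{-1}(y+ws),\qquad\beta=X^\top z/\lambda .
$$

Let $\mathcal A_s$ be the set of pairs $(\lambda,w)$ such that

$$
s_jz_j>w\ \text{ if }s_j\ne0,\qquad|z_j|\le w\ \text{ if }s_j=0,\qquad\lambda\|\beta\|_2^2=w(s^\top z+kw).
$$

For $\beta\ne0$, the second condition in (3) reads $X^\top z=\lambda\beta$ with $\lambda=\delta S/\|\beta\|_2$. So the radii at which a nonzero minimizer has residual signs $s$ are exactly the values on $\mathcal A_s$ of the continuous function $w/\|\beta\|_2$.

A subset of the plane defined by sign conditions on $N$ polynomials of degree at most $D$ has $O(N^2D^2)$ connected components [13, Chapter 7]. After clearing positive denominators, $\mathcal A_s$ is such a set with $N,D=O(n)$. Its image is therefore a union of $O(n^4)$ intervals. The radii at which zero is a minimizer form one more interval, by (3).

Each set $\{\delta:i\in I(\delta)\}$ is a union of some of these $O(n^43^n)$ intervals. Every threshold is an endpoint of one of them. ∎

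### B.2 Proof of Theorem 3(b)

Put $k=n-1$, and index samples and coordinates by $0,\dots,k$.

**A folding map.** Let $\operatorname{clip}(t)=\max(-1,\min(t,1))$ and $Z(t)=3(2\operatorname{clip}(t)-t)$. The map $Z$ is odd and sends each third of $[-3,3]$ affinely onto $[-3,3]$. Give a point $t$ the pattern

$$
\big(\operatorname{sign}\operatorname{soft}(Z^{j-1}(t),1)\big)_{j=1}^k\in\{-1,0,1\}^k .
$$

Divide $[-3,3]$ into $3^k$ equal intervals. Each pattern occurs on the interior of exactly one of them. For adjacent intervals, the first entry where the patterns differ is zero in one of them and nonzero in the other.

In each interval, choose the *test point* three quarters of the way from its left end. At a test point $t$, each $Z^{j-1}(t)$ with $j\le k$ is at distance at least $3^{-k}$ from $\pm1$, and $3^{-k}\le|t|\le3-3^{-k}$. Exactly $(3^k+1)/2$ test points are positive.

**The data.** For a small $\eta>0$, put $b_j=\beta_j/\eta^j$ for $0\le j\le k$. Define affine functions of $\beta$ by $a_1=3(2\beta_0-1)$ and $a_{j+1}=3(2b_j-a_j)$. Specify $X$ and $y$ through the residuals

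$$
r_0=1-\beta_0,\qquad r_j=\eta^{2j}(a_j-b_j)\quad(1\le j\le k).
$$

Then $X=\operatorname{diag}(\eta^{2j})(I-N)\operatorname{diag}(\eta^{-j})$, where $N$ is strictly lower triangular with entries at most $C^n$ in absolute value. We will take $\eta=C_1^{-n}$ for a large absolute constant $C_1$. This gives $\|X^{-1}\|_2\le C^{n^2}$ and $\log\kappa\le Cn^2$.

**The limiting problem.** For $j\ge1$, both $x_j$ and $y_j$ have size at most $C^n\eta$. Replacing them by zero turns $nR^{\rm adv}$ into

$$
(|1-\beta_0|+\delta\|\beta\|_2)^2+(n-1)\delta^2\|\beta\|_2^2. \tag{S.11}
$$

For $0<\delta<1$, its minimizer is $(\phi,0,\dots,0)$, where

$$
\phi=\min\Big\{1,\ \frac{1-\delta}{(1-\delta)^2+(n-1)\delta^2}\Big\}.
$$

Put $S_*=1-\phi+n\delta\phi$, $\gamma=\phi^2/S_*$ and $U(\delta)=3(2\phi-1)/\gamma$. For $\delta\le1/n$ we have $\phi=1$ and $U=3n\delta$. On $[1/n,1)$ we have $S_*\ge1$, and $U$ moves continuously from $3$ to $-\infty$.

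Choose *test radii* in two phases. In the first, take $\delta=t/(3n)$ for each positive test point $t$. In the second, take for each test point $t$ the first $\delta>1/n$ with $U(\delta)=t$. As $\delta$ grows, the test points appear in increasing order in the first phase and in decreasing order in the second. There are $(3^k+1)/2+3^k=(3^n+1)/2$ test radii.

In the second phase, $U>-3$ forces $\phi>1/4$. If $\phi\ge1/2$, then $U\ge3(2\phi-1)$. So $1-\phi\ge3^{-k}/6$ throughout this phase. At every test radius, the quantities $\delta,\phi,S_*,\gamma$ lie in $[C^{-n},C^n]$.

**The actual problem.** Fix a test radius with test point $t$, any minimizer $\beta$, and any certificate $z$. Write $x\approx x'$ if the difference is at most $C^n\sqrt\eta$, with $C$ independent of $\eta$.

We have $\|\beta\|_2\le\|y\|_2/\delta\le C^n$. On this ball, $nR^{\rm adv}$ is within $C^n\eta$ of (S.11), which is $\delta^2$-strongly convex. Hence $\beta\approx(\phi,0,\dots,0)$. It follows that

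$$
w\approx\delta\phi,\qquad S\approx S_*,\qquad\lambda:=\delta S/\|\beta\|_2\approx\delta S_*/\phi,\qquad w/\lambda\approx\gamma .
$$

Divide coordinate $j$ of $X^\top z=\lambda\beta$ by $\eta^j$. Since $\|z\|_2\le\|y\|_2$, this gives $z_j\approx\lambda b_j$.

For $j\ge1$, write $z_j=r_j+ws_j$ with $s_j\in\partial|a_j-b_j|$. As $r_j\approx0$, the error $\zeta_j=b_j-\gamma s_j$ satisfies $\zeta_j\approx0$. The inclusion $s_j\in\partial|a_j-\zeta_j-\gamma s_j|$ means that $s_j=\operatorname{clip}((a_j-\zeta_j)/\gamma)$. The map $Z$ is $3$-Lipschitz, so induction on $j$ gives

$$
a_j/\gamma\approx Z^{j-1}(t),\qquad b_j/\gamma\approx s_j\approx\operatorname{clip}(Z^{j-1}(t)).
$$

Now take $C_1$ large enough that these errors are smaller than the margins found above.

- If $|Z^{j-1}(t)|<1$, then $|s_j|<1$. So $r_j=0$ and $|z_j|<w$.
- If $|Z^{j-1}(t)|>1$, then $a_j\ne b_j$. So $r_j\ne0$.
- In the first phase, $z_0\approx n\delta^2$ and $w\approx\delta$, with $1-n\delta\ge3^{-n}$. So $|z_0|<w$ and $r_0=0$.
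- In the second phase, $r_0\approx1-\phi$. So $r_0>0$.

Thus $I(\delta)$ consists of the zeros of the pattern of $t$, together with sample $0$ in the first phase. By Lemma 2, no test radius is a threshold. Consecutive test radii have different sets $I(\delta)$, so a threshold lies strictly between them. This gives $(3^n-1)/2$ distinct thresholds.

Finally, the second phase realizes every subset that omits sample $0$. Since $Z$ is odd, the positive test points realize every pattern up to sign. The first phase therefore realizes every subset that contains sample $0$. ∎
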